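# Isolated minimizers on compact sets of properly efficient points: the sharp order for $C^{0,1}$ vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a locally Lipschitz vector optimization problem, an isolated minimizer of first order is properly efficient, but not conversely. We determine how far the converse can be restored on a whole compact set by changing the objective. Suppose there are $m\ge2$ criteria and $n\ge m$ variables, the ordering cone is pointed with nonempty interior, and $s=\lfloor m/2\rfloor$. Consider the compact sets of upper box dimension at most $d$ whose points are properly efficient on a common bounded neighbourhood. Each of them can be turned into a set of isolated minimizers of order $k\ge1$, by a uniformly small locally Lipschitz perturbation, if and only if $k(s-d)>s$. Otherwise there is such a set for which no locally Lipschitz objective with $m$ criteria succeeds, whatever the constraints. The positive part rests on an embedding theorem: a compact subset of $\mathbb R^n$ of upper box dimension $d<s$ has Lipschitz embeddings into $\mathbb R^{2s-1}$ whose inverses are Hölder with any exponent below $1-d/s$. This improves the exponent $1-2d/(2s-1)$ obtained with linear maps by Hunt and Kaloshin.

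*Keywords:* Vector optimization; Isolated minimizers; Proper efficiency; Box dimension; Hölder embeddings

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be of class $C^{0,1}$ (locally Lipschitz), let $g:\mathbb R^n\to\mathbb R^p$, and let $C\subseteq\mathbb R^m$, $K\subseteq\mathbb R^p$ be closed convex cones. Our subject is the problem

$$\min\nolimits_C f(x),\qquad g(x)\in-K. \tag{1}$$

Two standard strengthenings of efficiency are the properly efficient points [1], or $p$-minimizers, and the isolated minimizers of order $k$ [2,3], or $i$-minimizers. Ginchev, Guerraggio and Rocca [4] proved that an $i$-minimizer of first order is a $p$-minimizer. They showed that the converse fails, and recovered it under a nondegeneracy condition on the Dini derivative [4, Theorems 5.1 and 5.2].

At one point the failure is easily repaired. If $e\in\operatorname{int}C$, adding $\varepsilon\|x-x^0\|e$ to $f$ turns a $p$-minimizer $x^0$ into an $i$-minimizer of first order. A vector problem, however, usually has infinitely many solutions. We ask which order can be reached simultaneously on a compact set $E$ of points that are $p$-minimizers on a common neighbourhood. Let $n\ge m\ge2$, let $C$ be pointed with nonempty interior, and let $E$ have upper box dimension at most $d$. We prove that the orders which can always be reached are exactly

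$$k>\frac{\lfloor m/2\rfloor}{\lfloor m/2\rfloor-d}\qquad\text{if } d<\lfloor m/2\rfloor, \tag{2}$$

and that there are none if $d\ge\lfloor m/2\rfloor$. In particular, $2s+1$ criteria do no better than $2s$.

The question leads to Lipschitz maps $E\to\mathbb R^{N}$, $N=m-1$, with Hölder inverse. The closest earlier result is that of Hunt and Kaloshin [5]; see also [6]. If $N>2d$, almost every linear map is injective on $E$, and its inverse is Hölder with every exponent below $1-2d/N$. For even $N$ we show that no Lipschitz map does better in general. This part adapts Matoušek's lower bound for finite metric spaces [7].

The main work concerns odd $N$. There we construct nonlinear maps with every exponent below $1-2d/(N+1)$, and show that this too is optimal. The same construction gives the optimal exponent for the distortion of finite metric spaces of polynomially bounded spread in odd dimensions, where the bounds of [7] leave a gap.

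Section 2 fixes the solution concepts. Section 3 constructs the sets on which the reversal fails. Section 4 proves the embedding theorem, and Section 5 applies it to problem (1).

## 2. Optimality concepts and sets of minimizers

The letter $c$ stands for positive constants that may change from one occurrence to the next. For a bounded set $E$, let $N(E,r)$ be the least number of balls of radius $r$ covering it. Its upper box dimension is

$$\dim E=\limsup_{r\to0+}\frac{\log N(E,r)}{\log(1/r)}.$$

We use the oriented distance $D(y,Y)=d(y,Y)-d(y,\mathbb R^m\setminus Y)$ of Hiriart-Urruty [8]. Throughout, $k\ge1$.

**Definition 2.1.** Let $x^0$ be feasible, let $U\ni x^0$ be open, and put $\varphi(x)=D(f(x)-f(x^0),-C)$. With each inequality required for all feasible $x\in U$, the point $x^0$ is

- a *$w$-minimizer on $U$* if $\varphi(x)\ge0$;
- a *strong $e$-minimizer on $U$* if $\varphi(x)>0$ for $x\ne x^0$;
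- a *$p$-minimizer on $U$* if $\varphi(x)\ge a\|f(x)-f(x^0)\|$ for some constant $a>0$;
- an *$i$-minimizer of order $k$ on $U$* if $\varphi(x)\ge A\|x-x^0\|^k$ for some constant $A>0$.

We omit "on $U$" when some $U$ will do.

These are the sense I concepts of [4]; see Section 2 and Propositions 3.1 and 3.2 there. Let $K'(x^0)$ consist of the elements of the positive polar of $K$ that are orthogonal to $g(x^0)$, and let $K(x^0)$ be the positive polar of $K'(x^0)$. A feasible $x^0$ is an $i$-minimizer *in sense II* if it is one for the unconstrained problem $\min_{C\times K(x^0)}(f,g)$.

**Remark 2.1.** Sense II implies sense I at every order. Indeed, $g(x)-g(x^0)\in-K(x^0)$ for feasible $x$, so the oriented distance in the unconstrained problem is at most $d(f(x)-f(x^0),-C)$.

**Proposition 2.1.** *Let $e\in C\setminus\{0\}$ and let $\pi$ be the orthogonal projection onto $e^\perp\cong\mathbb R^{m-1}$. The set of $i$-minimizers of order $k$ is a union of sets $M_1,M_2,\dots$ such that*

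$$\|\pi f(x)-\pi f(y)\|\ge\nu^{-1}\|x-y\|^k\quad\text{for } x,y\in\operatorname{cl}M_\nu,\ \|x-y\|<\nu^{-1}. \tag{3}$$

**Proof.** Let $M_\nu$ consist of the points satisfying the definition with $A=1/\nu$ on the ball of radius $1/\nu$. Take $x,y\in M_\nu$ with $\|x-y\|<1/\nu$, named so that $\langle e,f(x)-f(y)\rangle\le0$. Then $D(f(x)-f(y),-C)\le\|\pi f(x)-\pi f(y)\|$. This gives (3) on $M_\nu$, and continuity extends it to the closure. □

## 3. Proper efficiency without isolated minimality

The obstruction is a form of the van Kampen–Flores theorem. We recall its proof by deleted joins [9, Chapter 5].

**Lemma 3.1.** *Let $m\ge2$ and $s=\lfloor m/2\rfloor$. There are a compact $s$-dimensional polyhedron $\Pi\subset\mathbb R^m$ and $\gamma>0$ such that every continuous $\Psi:\Pi\to\mathbb R^{m-1}$ identifies two points at distance at least $\gamma$.*

**Proof.** Let $\Pi$ be the join of $s$ three-point sets and one further set, which has three points if $m$ is odd and one point if $m$ is even. A complex of dimension $t$ embeds linearly in $\mathbb R^{2t+1}$. Hence $\Pi$ embeds linearly in $\mathbb R^m$: for even $m$ it is a cone over a complex in $\mathbb R^{m-1}$.

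The deleted join of $\Pi$ consists of the formal sums $ta\oplus(1-t)b$ with $a,b$ in disjoint faces. It is the join of the deleted joins of the factors. These are hexagons, except that a one-point factor gives $S^0$. Thus it is $S^m$, and exchanging the two summands is the antipodal map. By the Borsuk–Ulam theorem, the odd map

$$ta\oplus(1-t)b\mapsto\big(2t-1,\ t\Psi(a)-(1-t)\Psi(b)\big)\in\mathbb R^m$$

has a zero. So $\Psi(a)=\Psi(b)$ for points of two disjoint faces. Let $\gamma$ be the least distance between disjoint faces. □

The next lemma places finer and finer samples of $\Pi$ in every portion of a small set.

**Lemma 3.2.** *Let $\Pi\subset\mathbb R^n$ be nonempty and compact, with $N(\Pi,\varepsilon)\le c\varepsilon^{-\sigma}$ for $\varepsilon\le1$, where $\sigma>0$. Let $0\le d\le\sigma$. There are a nonempty compact set $E$ of Hausdorff dimension zero with $\dim E\le d$, numbers $r_i,\varepsilon_i\to0+$, and finite $\varepsilon_i$-dense sets $A_i\subset\Pi$ such that:*

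(a) *every nonempty relatively open subset of $E$ contains a translate of $r_iA_i$ for all large $i$;*

(b) *$\varepsilon_ir_i^{1-k}\to0$ whenever $k(\sigma-d)\le\sigma$.*

**Proof.** Choose $d_i\in(0,\sigma)$ tending to $d$, with $d_i>d$ if $d<\sigma$. Put

$$\varepsilon_i=\delta_i^{d_i/\sigma},\qquad r_i=\delta_i^{1-d_i/\sigma},$$

and let $A_i$ be a maximal $\varepsilon_i$-separated subset of $\Pi$. Choose the numbers $\delta_i\in(0,1)$ successively, so small that

$$\varepsilon_i\le1/i,\qquad r_i\le r_{i-1}/2,\qquad \#A_1\cdots\#A_{i-1}\le r_i^{-1/i}.$$

If $d<\sigma$, require also $\delta_i^{(d_i-d)/(\sigma-d)}\le1/i$. Since $\varepsilon_ir_i^{1-k}=\delta_i^{1-k(1-d_i/\sigma)}$, property (b) follows.

The set $E=\{\sum_ir_ia_i: a_i\in A_i\}$ is compact. Varying a single $a_i$ gives (a).

Let $r_{i+1}\le r<r_i$. The set $r_iA_i$ is covered by at most $c\,(r_i/\max\{r,\delta_i\})^\sigma\le cr^{-d_i}$ balls of radius $r$. The later terms of the series have total norm at most $cr$. Hence $N(E,cr)\le cr^{-d_i-1/i}$, and $\dim E\le d$. Finally, $N(E,cr_i)\le r_i^{-1/i}$, so the Hausdorff dimension is zero. □

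**Theorem 3.1.** *Let $n\ge m\ge2$, $s=\lfloor m/2\rfloor$ and $0\le d\le s$. There is a nonempty compact set $E\subset\mathbb R^n$ of Hausdorff dimension zero, with $\dim E\le d$, having the following properties.*

(i) *For every pointed $C\subset\mathbb R^m$ there is an unconstrained problem with a $C^\infty$ objective for which each point of $E$ is a strong $e$-minimizer and a $p$-minimizer on $\mathbb R^n$.*

(ii) *Let $k(s-d)\le s$. For every $C\ne\{0\}$, every $C^{0,1}$ map $f:\mathbb R^n\to\mathbb R^m$ and arbitrary constraints, the $i$-minimizers of order $k$ lying in $E$, in either sense, form a set of first category in $E$.*

**Proof.** Apply Lemma 3.2 with $\sigma=s$ to the polyhedron $\Pi\subset\mathbb R^m\subseteq\mathbb R^n$ of Lemma 3.1.

(i) The set $E$ is totally disconnected, so a sequence of relatively clopen sets separates its points. Extend their indicator functions to functions $\theta_i\in C_c^\infty(\mathbb R^n)$. If the numbers $c_i>0$ decrease fast enough, $\theta=\sum c_i\theta_i$ is smooth and is injective on $E$. Let $\psi\ge0$ be smooth with zero set $E$.

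Choose $\xi\neq0$ with $\langle\xi,\cdot\rangle>0$ on $C\setminus\{0\}$, and a nonzero $v\perp\xi$. Put $f=\theta v+\psi\xi$. The half-space $\{\langle\xi,y\rangle\ge0\}$ meets $-C$ only at $0$, so $D(y,-C)\ge a\|y\|$ on it for some $a>0$. For $x^0\in E$ and $x\ne x^0$, the vector $f(x)-f(x^0)$ is a nonzero element of this half-space.

(ii) By Remark 2.1 it suffices to show that each $M_\nu\cap E$ is nowhere dense in $E$. Otherwise, for all large $i$, inequality (3) holds on a set $y_i+r_iA_i\subset E$. Lemma 3.1 gives $a,b\in\Pi$ with

$$\|a-b\|\ge\gamma,\qquad \pi f(y_i+r_ia)=\pi f(y_i+r_ib).$$

Replace $a,b$ by points of $A_i$ within distance $\varepsilon_i$. As $f$ is Lipschitz near $E$, inequality (3) yields $\nu^{-1}(\gamma r_i/2)^k\le c\,r_i\varepsilon_i$ for large $i$. This contradicts Lemma 3.2(b). □

For $d=s$ the theorem excludes every order. For smooth objectives there is a further obstruction.

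**Theorem 3.2.** *Let $n\ge m\ge2$ and $0\le d\le(m-1)/2$. There is a nonempty compact set $E\subset\mathbb R^n$ with $\dim E\le d$ such that the conclusion of Theorem 3.1(ii) holds whenever $C\ne\{0\}$, $f$ is of class $C^{1,1}$, $k<2$ and $k(m-1-2d)\le m-1$.*

**Proof.** Let $\Gamma=\{\sum_{i\ge1}t_i4^{-i}:t_i\in\{0,1\}\}$. Then $N(\Gamma,\varepsilon)\le c\varepsilon^{-1/2}$ and $\Gamma+2\Gamma=[0,1]$. Let $\Pi\subset\mathbb R^m$ be the union, over $j=1,\dots,m$, of the sets

$$\{x_j=1,\ x_i\in2\Gamma-1\text{ for }i\ne j\},\qquad\{x_j=0,\ x_i\in-4\Gamma\text{ for }i\ne j\}.$$

Every line through $0$ in $\mathbb R^m$ contains a vector $a-b$ with $a,b\in\Pi$ and $\|a-b\|\ge1$.

Apply Lemma 3.2 with $\sigma=(m-1)/2$ and repeat the last proof, choosing $a-b$ in the kernel of $(\pi f)'(y_i)$. Taylor's formula gives $\nu^{-1}(r_i/2)^k\le c(r_i\varepsilon_i+r_i^2)$, which fails for large $i$. □

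## 4. Lipschitz maps with Hölder inverse

In this section $|\cdot|$ is the maximum norm. Dyadic cubes are half-open, and $\ell(I)$ is the side of the cube $I\subset\mathbb R^n$. The *neighbours* of $I$ are the $3^n$ dyadic cubes of the same side that touch it, including $I$ itself. A dyadic number means an integer power of $2$.

**Theorem 4.1.** *Let $s\ge1$ be an integer, let $E\subset\mathbb R^n$ be nonempty and compact, and let $k(s-\dim E)>s$. Every Lipschitz map $E\to\mathbb R^{2s-1}$ is a uniform limit of Lipschitz maps $\Phi$, each satisfying, for some $A>0$,*

$$|\Phi(x)-\Phi(y)|\ge A|x-y|^k,\qquad x,y\in E.$$

We write $\Phi=(u,h)$ with values in $\mathbb R^{s-1}\times\mathbb R^s$. The map $u$ will have fibres that break into small pieces, and $h$ will move the pieces apart. The topological model is the completion of a map with zero-dimensional fibres to an embedding [10]. Chain components of preimages were used in a quantitative way by Cheeger and Kleiner [11].

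Fix $d$ with $\dim E<d<s$ and $k\alpha>1$, where $\alpha=1-d/s$. After rescaling, $\operatorname{diam}E\le1$ and the given map $(u^0,h^0)$ is $\frac12$-Lipschitz. The case $s=1$ is included, with $\mathbb R^0=\{0\}$.

**Definition 4.1.** Let $u:E\to\mathbb R^{s-1}$, $z\in\mathbb R^{s-1}$ and $\delta>0$. Two points of $\{x\in E:|u(x)-z|\le4\delta\}$ are equivalent if a finite chain in this set, with steps at most $\delta$, joins them. The finitely many classes are the *$\delta$-clusters over $z$*. We denote by $\mathcal B(z,\delta)$ the family of dyadic cubes $I$ that meet such a cluster of diameter at least $\ell(I)$.

**Lemma 4.1.** *There are $1$-Lipschitz maps $u$, arbitrarily close to $u^0$ in the uniform norm, such that for all sufficiently small dyadic $\delta$ and all $z$,*

$$\sum_{I\in\mathcal B(z,\delta)}\ell(I)^s\le\delta^{s-d}. \tag{4}$$

**Proof.** Choose $d_0>\dim E$ and an integer $q\ge2$ with $d_0+s/q<d$. Put

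$$u(x)=u^0(x)+\eta\sum_{i\ge1}i^{-2}2^{-i}\sum_{a\in\mathbb Z^n}\xi_{i,a}\max\{0,1-|2^ix-a|\},$$

where the $\xi_{i,a}$ are independent and uniform in $[0,1]^{s-1}$. For small $\eta>0$, every such $u$ is $1$-Lipschitz and close to $u^0$.

Let $E_\delta$ be a maximal $\delta$-separated subset of $E$, so that $\#E_\delta\le c\delta^{-d_0}$. For dyadic $r\in[100q\delta,1]$ put $t=r/(100q)$. Let $T(\delta,r)$ count the $q$-tuples in $E_\delta$ whose points are at mutual distances at least $t$ and whose $u$-values are within $10\delta$ of one another.

Take $i$ with $2^{1-i}\le t<2^{2-i}$. Each point of a $t$-separated tuple has a variable $\xi_{i,a}$ that enters its $u$-value with coefficient at least $\eta i^{-2}2^{-i-1}$ and does not affect the other points. Conditioning on all remaining variables, we get

$$\mathbb E\,T(\delta,r)\le c\,\delta^{-d_0q}\big(\delta r^{-1}\log^2(1/\delta)\big)^{(s-1)(q-1)}.$$

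For each $\delta$ there are $O(\log(1/\delta))$ values of $r$. By Markov's inequality and the Borel–Cantelli lemma, we can fix $u$ so that, for all small dyadic $\delta$ and all these $r$,

$$T(\delta,r)\le\delta^{-1-d_0q}(\delta/r)^{(s-1)(q-1)}\le\big(\delta^{-d_0-s/q}(\delta/r)^{s-1}\big)^q. \tag{5}$$

Suppose $\mathcal B(z,\delta)$ contains $V>0$ cubes of side $r$. From them we can select at least $4^{-n}V$ points $y$, at mutual distances at least $3r$, each lying in a cluster of diameter at least $r$. A chain in that cluster leads from $y$ to a distance greater than $r/3$.

For each integer $j$ with $0\le j\le r/(12\delta)$, take a point of this chain whose distance from $y$ lies in $[4j\delta,(4j+1)\delta]$. Replace it by a point of $E_\delta$ at distance less than $\delta$. Points obtained from the same $y$ with indices $j,j'$ are at least $|j-j'|\delta$ apart. Points obtained from different $y$ are at least $2r$ apart. We have therefore a set $Z\subset E_\delta$ with

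$$\#Z\ge\max\{1,4^{-n}V\}\,\frac r{12\delta},\qquad |u-z|\le5\delta\ \text{ on } Z.$$

At most $3t/\delta\le\#Z/(2q)$ points of $Z$ lie at distance less than $t$ from a given one. Choosing points one after another gives $T(\delta,r)\ge(\#Z/2)^q$. With (5), this yields

$$Vr^s\le c\,\delta^{s-d_0-s/q}.$$

For $r<100q\delta$, at most $cr^{-d_0}$ cubes of side $r$ meet $E$. All these cubes together contribute at most $c\delta^{s-d_0}$. Thus the sum in (4) is at most $c\log(1/\delta)\,\delta^{s-d_0-s/q}$, which proves the lemma. □

Fix such a map $u$. We build $h$ through a sequence of *levels* $l$, with parameters

$$\delta_l=2^{-l^2},\qquad\Lambda_l=\delta_l/\delta_{l+1}=2^{2l+1},\qquad a_l=\delta_l/l^2.$$

Let $\rho_l$ be the dyadic number with $\delta_l^\alpha<\rho_l\le2\delta_l^\alpha$. We use only levels $l\ge2$ so large that (4) holds. Every $\delta_l$-cluster then has diameter less than $\rho_l$, since otherwise a single cube of side $\rho_l$ would violate (4).

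Triangulate $\mathbb R^{s-1}$ by the hyperplanes $z_i\in\delta_l\mathbb Z$ and $z_i-z_j\in\delta_l\mathbb Z$. The vertices form the lattice $\delta_l\mathbb Z^{s-1}$, simplices have diameter at most $\delta_l$, and each level refines the preceding one. The *type* of a vertex $v$ is the sum of the coordinates of $v/\delta_l$ modulo $s$. A maximal simplex has one vertex of each type $1,\dots,s$. Let $\beta_v$ be the barycentric coordinate function of $v$.

A *node* of level $l$ is a pair $(v,Q)$, where $v$ is a vertex and $Q$ is a $\delta_l$-cluster over $v$. For each node fix a representative $x_Q\in Q$. Write $Q_v(x)$ for the cluster over $v$ that contains $x$.

A *field* $P$ assigns a vector of $\mathbb R^s$ to each node of a given level. For $x\in E$ define

$$P^x(z)=\sum_{\beta_v(z)>0}\beta_v(z)\,P(v,Q_v(x))\quad\text{for }|z-u(x)|\le3\delta_l,\qquad\widehat P(x)=P^x(u(x)).$$

Fields have the following properties.

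**(F1)** If $|x-y|\le\delta_l$, then $P^x=P^y$ on their common domain. Indeed, $x$ and $y$ lie in the same cluster over each vertex involved.

**(F2)** If $|P|\le a$, then $P^x$ and $\widehat P$ are $(ca/\delta_l)$-Lipschitz. For $P^x$ this is clear. If $|x-y|\le\delta_l$, then $\widehat P(y)=P^x(u(y))$ by (F1). If $|x-y|>\delta_l$, use $|\widehat P|\le a$.

**(F3)** The formula $P_+(v,Q)=P^x(v)$, $x\in Q$, defines a field of level $l+1$, and $(P_+)^x$ is a restriction of $P^x$. The value is independent of $x$ by (F1) applied along a chain. The second assertion holds because the triangulations are nested.

Start at a level $l_0$ with $P_{l_0}(v,Q)=h^0(x_Q)$. Given $P_l$, we shall choose a *correction*, that is, a field $G_l$ of level $l$ with $|G_l-P_l|\le a_l$. We then put $P_{l+1}=(G_l)_+$. Write $h_l=\widehat P_l$ and $\Phi_l=(u,h_l)$, so that $h_{l+1}=\widehat G_l$.

Since $\sum a_l/\delta_l<\infty$, properties (F2) and (F3) give a constant $L\ge1$, independent of $l$ and of the corrections, such that all $G_l^x$ and all $\Phi_l$ are $L$-Lipschitz. Thus $\Phi_l$ converges uniformly to a Lipschitz map $\Phi=(u,h)$, with

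$$|h-h^0|\le\rho_{l_0}+\sum_{l\ge l_0}a_l.$$

Fix $l_0$ so that this error is as small as desired. From now on $l>l_0$. Constants $c$ may depend on $L$, but not on $l$ or on the corrections. Note that $l^c$ is eventually smaller than any fixed positive power of $\Lambda_l$.

To measure crowding, give each cube the *weight* $\ell(I)^s$, and define

$$W_l(Y)=\sum_{\ell(I)\le\rho_l,\ I\cap Y\ne\emptyset}\ell(I)^s,\qquad\omega_l=\rho_l^{-s}\sup\{W_l(Y):Y\subseteq E,\ \operatorname{diam}\Phi_l(Y)\le\delta_l\}.$$

These are finite because $\dim E<s$. The function $W_l$ is monotone and subadditive, and its value on a single point is at most $2\rho_l^s$. We have

$$|\Phi_{l+1}(x)-\Phi_{l+1}(y)|\le\delta_{l+1}\ \Longrightarrow\ |\Phi_l(x)-\Phi_l(y)|\le\delta_l. \tag{6}$$

Also $(\rho_l/\rho_{l+1})^s\le2^s\Lambda_l^{s-d}$. Hence, for large $l$ and any correction,

$$\omega_{l+1}\le\Lambda_l^s\,\omega_l. \tag{7}$$

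Let $\mu(v,Q)=\lfloor P_l(v,Q)/a_l\rfloor\in\mathbb Z^s$. Every field of the form

$$G_l(v,Q)=a_l\big(\mu(v,Q)+\xi(v,Q)\big),\qquad\xi(v,Q)\in[0,1]^s, \tag{8}$$

is a correction. Since $P_l(v,Q)=G_{l-1}^x(v)$ for $x\in Q$,

$$|a_l\mu(v,Q)-h_l(x)|\le5L\delta_l,\qquad x\in Q. \tag{9}$$

Let $R(v,\mu)$ be the set of representatives of the nodes $(v,Q)$ with $\mu(v,Q)=\mu$. By (9), its image under $\Phi_l$ has diameter at most $10L\delta_l$. Subadditivity gives

$$W_l(R(v,\mu))\le c\,\omega_l\rho_l^s. \tag{10}$$

We use two kinds of correction. The first reduces crowding.

**Lemma 4.2.** *For large $l$ there is a correction with $\omega_{l+1}\le\Lambda_l^{-d/2}\max\{\omega_l,\Lambda_l^{2s}\}$.*

**Proof.** Write $W,\rho,\Lambda$ for $W_l,\rho_l,\Lambda_l$.

*Blocks.* Order each nonempty finite set $R=R(v,\mu)$ so that every dyadic cube meets it in an interval. This is possible because dyadic cubes are nested or disjoint. Cut $R$ into consecutive blocks $R_1,\dots,R_t$, ending a block as soon as its $W$-value reaches $\Lambda^{-s}W(R)+2\rho^s$.

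A cube that meets $j$ blocks contains the last points of $j-1$ of them. Therefore

$$(t-1)\big(\Lambda^{-s}W(R)+2\rho^s\big)\le\sum_iW(R_i)\le W(R)+2(t-1)\rho^s,$$

and $t-1\le\Lambda^s$. Call a cube of side at most $\rho$ *split* for $(v,\mu)$ if it meets two of these blocks. The split cubes have total weight at most $2\Lambda^s\rho^s$. By (10), every block satisfies

$$3^nW(R_i)\le\Theta:=c\,(\Lambda^{-s}\omega_l+1)\rho^s. \tag{11}$$

For all $(v,\mu)$, give the blocks independent random vectors, uniform in $[0,1]^s$. In (8), let $\xi(v,Q)$ be the vector of the block of $R(v,\mu(v,Q))$ that contains $x_Q$.

*The preimage of one ball.* Fix $(z,\zeta)\in\mathbb R^{s-1}\times\mathbb R^s$, and let

$$Y=\{x:|\Phi_{l+1}(x)-(z,\zeta)|\le2\delta_{l+1}\},\qquad Y^0=\{x:|\Phi_l(x)-(z,\zeta)|\le\delta_l\}.$$

Then $Y\subseteq Y^0$. The set $Y^0$ is not random, and $W(Y^0)\le c\omega_l\rho^s$. Let $v_1,\dots,v_s$ be the vertices of a simplex containing $z$, numbered so that $\beta_{v_1}(z)\ge1/s$.

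Each $x\in Y^0$ determines an $s$-tuple of blocks, namely those of the nodes $(v_j,Q_{v_j}(x))$. By (9), their $\mu$-values lie in a fixed set $\mathcal M$ with at most $cl^{2s}$ elements. Every $x\in Y$ satisfies

$$|G_l^x(z)-\zeta|\le4L\delta_{l+1}, \tag{12}$$

and this condition depends on $x$ only through its tuple. Condition on all the vectors except those of the blocks over $v_1$. A given tuple then satisfies (12) with probability at most $(8Ls\,\delta_{l+1}/a_l)^s\le l^c\Lambda^{-s}$.

Call a cube $I$ of side at most $\rho$ *exceptional* if, for some $j$, either $I\in\mathcal B(v_j,\delta_l)$ or a neighbour of $I$ is split for some $(v_j,\mu)$ with $\mu\in\mathcal M$. By (4) and the bound on split cubes, the exceptional cubes have total weight at most $l^c\Lambda^s\rho^s$.

Let $I$ be nonexceptional and $x\in I\cap Y^0$. Each $Q_{v_j}(x)$ has diameter less than $\ell(I)$, so its representative lies in a neighbour of $I$. That neighbour and the value of $\mu$ determine the block. Thus $I\cap Y^0$ gives rise to at most $(3^n\#\mathcal M)^s\le l^c$ tuples.

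For a block $b$ over $v_1$, let $X_b$ be the total weight of the nonexceptional cubes containing a point of $Y^0$ whose tuple begins with $b$ and satisfies (12). The $X_b$ are conditionally independent. Every cube counted in $X_b$ has a neighbour meeting $b$, so $0\le X_b\le\Theta$ by (11). Summing over cubes and their tuples gives

$$\sum_b\mathbb E X_b\le l^c\Lambda^{-s}W(Y^0)\le l^c\Theta.$$

Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb E\exp(\sum_bX_b/\Theta)\le\exp(2l^c)$. So $\sum_bX_b\le(2l^c+l^3)\Theta$ with probability at least $1-e^{-l^3}$. Adding the exceptional cubes, with this probability

$$W(Y)\le l^c(\Lambda^{-s}\omega_l+\Lambda^s)\rho^s. \tag{13}$$

*All balls.* Every set of diameter at most $\delta_{l+1}$ lies in a ball of radius $2\delta_{l+1}$ centred in $\delta_{l+1}\mathbb Z^{2s-1}$. Only $2^{O(l^2)}$ of these balls can meet $\Phi_{l+1}(E)$. For large $l$, some choice of the vectors satisfies (13) for all of them. Since $W_{l+1}\le W_l$, this choice gives

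$$\omega_{l+1}\le l^c\Lambda^{-d}(\omega_l+\Lambda^{2s}),$$

and the lemma follows. □

The second kind of correction separates distant points once crowding is low. Put $\kappa=3s^2$.

**Lemma 4.3.** *If $l$ is large and $\omega_l\le\Lambda_l^{2s}$, there is a correction such that $|x-y|\ge4\rho_l$ implies $|\Phi_{l+1}(x)-\Phi_{l+1}(y)|\ge\delta_{l+\kappa}$.*

**Proof.** Label the node $(v,Q)$ by $(v,\mu(v,Q),I)$, where $I$ is the dyadic cube of side $\rho_l$ containing $x_Q$. By (10), at most $c\omega_l$ labels share the same $(v,\mu)$.

Say that two different labels *conflict* if they have the same vertex and their $\mu$-values differ by at most $11Ll^2$. A label has at most $l^c\Lambda_l^{2s}$ conflicts. By Bertrand's postulate and greedy colouring, there are a prime $q\le l^c\Lambda_l^{2s}$ and colours $\chi\in\{0,\dots,q-1\}$ such that conflicting labels have different colours. In (8), take $\xi(v,Q)=(\chi/q)e_j$, where $j$ is the type of $v$ and $e_j$ is the $j$th unit vector.

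Let $|x-y|\ge4\rho_l$ and put $\tau=|\Phi_{l+1}(x)-\Phi_{l+1}(y)|$. We may assume $\tau\le\delta_{l+1}$. Let $v_1,\dots,v_s$ be the vertices, numbered by type, of a simplex containing $z=u(x)$.

The representatives of $Q_{v_j}(x)$ and $Q_{v_j}(y)$ are more than $2\rho_l$ apart, so their labels differ. By (6) and (9), the labels conflict. Consider the integer matrix $B$ with columns

$$\frac q{a_l}\Big(G_l(v_j,Q_{v_j}(x))-G_l(v_j,Q_{v_j}(y))\Big),\qquad j=1,\dots,s.$$

Modulo $q$ it is diagonal, with nonzero diagonal entries. Hence $|\det B|\ge1$. Its entries are at most $l^c\Lambda_l^{2s}$ in absolute value. By Cramer's rule, $B^{-1}$ has norm at most $l^c\Lambda_l^{2s(s-1)}$.

The vector $\beta=(\beta_{v_j}(z))_j$ has $|\beta|\ge1/s$. Consequently

$$(1+L)\tau\ge|G_l^x(z)-G_l^y(z)|=\frac{a_l}q|B\beta|\ge l^{-c}\Lambda_l^{-2s^2}\delta_l.$$

For large $l$ this gives $\tau\ge\Lambda_l^{-\kappa}\delta_l\ge\delta_{l+\kappa}$. □

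**Proof of Theorem 4.1.** Take $G_l=P_l$ until $l$ is large enough for (7) and Lemmas 4.2 and 4.3. Then apply Lemma 4.2 until $\omega_l\le\Lambda_l^{2s}$, which takes finitely many steps. Fix an integer $t\ge2\kappa s/d$ and repeat the following cycle of $T=\kappa+t$ levels:

1. Apply Lemma 4.3 at the current level $l$.
2. Take $G_i=P_i$ at the next $\kappa-1$ levels.
3. Apply Lemma 4.2 at the next $t$ levels.

By (7), $\omega_{l+\kappa}\le\Lambda_{l+\kappa}^{(\kappa+2)s}$. The third stage therefore restores $\omega_{l+T}\le\Lambda_{l+T}^{2s}$, and the next cycle can begin.

The corrections after the first stage, including those of all later cycles, have total size at most $\sum_{i\ge l+\kappa}a_i\le\delta_{l+\kappa}/4$. So for each starting level $l$,

$$|x-y|\ge4\rho_l\ \Longrightarrow\ |\Phi(x)-\Phi(y)|\ge\delta_{l+\kappa}/2.$$

Given $x\ne y$, take the first starting level $l$ with $4\rho_l\le|x-y|$. If it belongs to the first cycle, $|\Phi(x)-\Phi(y)|$ is bounded below by a constant. Otherwise $|x-y|<4\rho_{l-T}$, and

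$$\frac{|\Phi(x)-\Phi(y)|}{|x-y|^k}\ge c\,2^{k\alpha(l-T)^2-(l+\kappa)^2}.$$

The right side has a positive infimum because $k\alpha>1$. □

The theorem has a consequence for finite sets. The *distortion* of an injective map is the product of its Lipschitz constant and that of its inverse. The *spread* of a finite metric space is its diameter divided by its least positive distance.

Matoušek [7] proved that, for fixed $N$, every $M$-point metric space embeds in $\mathbb R^N$ with distortion $O(M^{2/N}\log^{3/2}M)$, and that distortion of order $M^{1/\lceil N/2\rceil}$ can be necessary. The lower bound holds already for nets of the polyhedron in Lemma 3.1, whose spread is polynomial in $M$. For spaces of polynomial spread, the next corollary shows that the lower bound has the correct exponent in odd dimensions too. In $\mathbb R^3$ it replaces $2/3$ by $1/2+\varepsilon$.

**Corollary 4.1.** *For each integer $s\ge1$ and each $\varepsilon>0$ there is $c$ such that every metric space with $M\ge2$ points and spread $\Delta$ embeds in $\mathbb R^{2s-1}$ with distortion at most $cM^{1/s}(M\Delta)^\varepsilon$.*

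**Proof.** Since $\varepsilon$ is arbitrary, Matoušek's upper bound, used in a large fixed dimension $n$, reduces the claim to subsets of $\mathbb R^n$. Choose a small $d>0$, and then $k>s/(s-d)$, so that $k-1<\varepsilon$ and $(k-1)/d<1/s+\varepsilon$.

Suppose that sets $X_i\subset\mathbb R^n$, of size $M_i$ and spread $\Delta_i$, violate the claim with $c=i$. The same upper bound shows that $M_i\to\infty$, so we may assume $M_{i+1}\ge2M_i$. Translate and rescale $X_i$ so that it contains $0$ and has diameter $M_i^{-1/d}$. The union $E$ of these sets is compact, and $N(E,r)\le1+2r^{-d}$.

Theorem 4.1 gives a map on $E$ whose distortion on $X_i$ is at most $c(M_i^{1/d}\Delta_i)^{k-1}$, with $c$ independent of $i$. This is a contradiction. □

## 5. The reversal up to a perturbation

We return to problem (1). The positive result needs only weak efficiency of the given points.

**Theorem 5.1.** *Let $m\ge2$, $s=\lfloor m/2\rfloor$, let $C$ be pointed with nonempty interior, and let $f$ be of class $C^{0,1}$. Let $U$ be bounded and open, and let $E\subset U$ be a nonempty compact set of $w$-minimizers on $U$. If $k(s-\dim E)>s$, then $f$ is a uniform limit on $U$ of $C^{0,1}$ objectives for which, under the same constraints, every point of $E$ is both a $p$-minimizer and an $i$-minimizer of order $k$ on $U$.*

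**Proof.** Fix $e\in\operatorname{int}C$ and a linear hyperplane $H$ with $H\cap C=\{0\}$. We use the scalarizing function of [12],

$$\sigma(y)=\min\{t:te-y\in C\}.$$

It is finite and sublinear, with $\sigma(y+te)=\sigma(y)+t$, $\{\sigma\le0\}=-C$ and $\{\sigma<0\}=-\operatorname{int}C$. It follows that $\sigma(v)\ge c\|v\|$ on $H$, and that $D(y,-C)\ge c\,\sigma(y)$ whenever $\sigma(y)\ge0$.

Write $f=h+\psi e$ with $h$ taking values in $H$. Define

$$S(v)=\max_{x^0\in E}\big(\psi(x^0)-\sigma(v-h(x^0))\big),\qquad r=\psi-S\circ h.$$

The hypothesis on $E$ says that $r\ge0$ at the feasible points of $U$, and then $r=0$ on $E$. Sublinearity gives $S(v)-S(v')\ge-\sigma(v-v')$. In particular, $S$ is Lipschitz.

Let $0<\eta<1$. Since $m-1\ge2s-1$, we can apply Theorem 4.1 to $2s-1$ coordinates of $h|_E$. Extend the change in each coordinate to a Lipschitz function on $\mathbb R^n$ with the same supremum norm. We obtain a $C^{0,1}$ map $\tilde h:\mathbb R^n\to H$ with $\|\tilde h-h\|\le\eta$ and

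$$\|\tilde h(x)-\tilde h(y)\|\ge A\|x-y\|^k,\qquad x,y\in E.$$

Put

$$\tilde f=\tilde h+\big((1-\eta)\,S\circ\tilde h+r+\eta\,d(\cdot,E)\big)e.$$

As $\eta\to0$, this map tends to $f$ uniformly on $U$.

Now fix $\eta$. Let $x^0\in E$, let $x\in U$ be feasible, and put $v=\tilde h(x)-\tilde h(x^0)$. Then

$$\sigma\big(\tilde f(x)-\tilde f(x^0)\big)\ge\eta\sigma(v)+r(x)+\eta\,d(x,E)\ge c\big(\|v\|+r(x)+d(x,E)\big). \tag{14}$$

The right side is at least $c\|\tilde f(x)-\tilde f(x^0)\|$, so $x^0$ is a $p$-minimizer on $U$.

Let $x'\in E$ be nearest to $x$. Then $A\|x'-x^0\|^k\le\|v\|+c\,d(x,E)$. Since $U$ is bounded, it follows that $\|x-x^0\|^k\le c(\|v\|+d(x,E))$. By (14), $x^0$ is an $i$-minimizer of order $k$ on $U$. □

Together with Section 3, this establishes the threshold (2).

**Theorem 5.2.** *Let $n\ge m\ge2$, $s=\lfloor m/2\rfloor$, $d\ge0$ and $k\ge1$. Let $C\subset\mathbb R^m$ be pointed with nonempty interior. The following are equivalent.*

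(a) *$k(s-d)>s$.*

(b) *For every problem (1) with a $C^{0,1}$ objective, every bounded open $U$, and every nonempty compact set $E\subset U$ of $p$-minimizers on $U$ with $\dim E\le d$, the conclusion of Theorem 5.1 holds.*

(c) *Every nonempty compact $E\subset\mathbb R^n$ with $\dim E\le d$ consists of $i$-minimizers of order $k$ of some problem (1) with a $C^{0,1}$ objective.*

**Proof.** Theorem 5.1 shows that (a) implies (b). Taking $f=0$ and $g=0$ shows that (b) implies (c). If (a) fails, apply Theorem 3.1 with $\min\{d,s\}$ in place of $d$. By Baire's theorem, the resulting set violates (c). □

**Example 5.1.** Let $n\ge3$, $d=1/4$ and $C=\mathbb R^m_+$. With two $C^{0,1}$ criteria, the orders that can always be reached are exactly $k>4/3$. A third criterion does not change this. With two $C^{1,1}$ criteria, Theorem 3.2 gives a set on which no order below $2$ can be reached. Thus nonsmooth objectives are needed to attain the threshold.

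**Remark 5.1.** The assumption $n\ge m$ cannot be dropped from Theorem 5.2. If $n<m$, an injective linear map into $H$ makes every point of $\mathbb R^n$ an $i$-minimizer of first order, so (c) holds for all $d$ and $k$.

Three questions are not settled here. The perturbations in Theorem 5.1 are small in the uniform norm only, and we have not determined the threshold when their Lipschitz constants must also be small. For $C^{1,1}$ objectives, Theorem 3.2 concerns only orders below $2$. Finally, we do not know whether the factor $\Delta^\varepsilon$ can be removed from Corollary 4.1.
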